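\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wn}[1]{\|#1\|_{\mathrm w}}
\newcommand{\pn}[1]{\|#1\|_{\mathrm p}}

\title{Kernel Canonical Correlation Analysis in One Pass:\\ Optimal Error, Time and Memory with Doubly Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly stochastic gradients made it possible to run kernel canonical correlation analysis (KCCA) on millions of points, but the $\tilde O(1/n)$ guarantee that came with them covers only kernel PCA. KCCA involves the inverses of two compact covariance operators, and the known guarantees for streaming CCA do not apply when these inverses are unbounded.

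We give a one-pass doubly stochastic algorithm for unregularized KCCA, with a constant step size and no whitening or orthogonalization. Whenever the leading canonical functions exist and are separated by a gap, it estimates each of their $L_2$-bounded linear functionals with squared error $O(1/n)$, from a random start. No dimension, condition number or eigenvalue decay enters the bound. An averaged version is asymptotically normal and semiparametrically efficient. The algorithm makes $O(n^2)$ feature evaluations and stores $O(n)$ numbers, and we prove matching lower bounds. To reach the same rate, a method based on kernel evaluations or on feature evaluations needs $\Omega(n^2)$ of them, and any one-pass method needs $\Omega(n)$ bits.
\end{abstract}

\section{Introduction}

Xie, Liang and Song~\cite{XLS} proposed to scale up nonlinear component analysis by sampling data points and random features together. Their model stores no data and grows with the stream, so that $n$ points cost $O(n)$ memory and $O(n^2)$ time. For kernel PCA they proved a local $\tilde O(1/n)$ rate. Their largest experiment, however, is on KCCA, and about this problem they made two claims without proof. One is that the PCA analysis carries over. The other is that the number of features has to grow linearly with the number of data points.

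The first claim meets a real obstacle. Kernel PCA diagonalizes a bounded operator that can be estimated at the parametric rate, whereas KCCA is ill-posed. Without regularization its empirical version typically reports perfect correlation~\cite{BJ,FBG}. When one view is binary it amounts to nonparametric regression, so a pointwise $1/n$ rate cannot be expected. Later work has also cast doubt on the second claim, since about $\sqrt n$ features give excess risk $n^{-1/2}$ in ridge regression~\cite{RR} and, under spectral assumptions, in kernel PCA~\cite{UMMA}.

In this paper, we find the sense in which both claims are true. We make the following contributions.
\begin{itemize}
\item {\bf Global convergence at rate $1/n$}
A simple doubly stochastic algorithm recovers the top $k$ canonical subspaces with squared error $O(1/n)$ along every fixed direction of $L_2$, from a random start (Theorem~\ref{thm:rate}). The direction need not be smooth, and nothing is assumed about the spectra of the kernels. One more block of data converts this into a mean square guarantee (Theorem~\ref{thm:l2}).
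\item {\bf Statistical efficiency}
After averaging, the error is asymptotically Gaussian with the smallest covariance possible for a regular estimator (Theorem~\ref{thm:clt}). The first-order theory of classical CCA thus extends to the unregularized kernel problem, and a streaming algorithm attains it.
\item {\bf Optimal time and memory}
Accuracy $\epsilon$ takes $\Theta(\epsilon^{-2})$ samples and $\Theta(\epsilon^{-4})$ kernel or feature evaluations. A one-pass algorithm that uses $O(\epsilon^{-2})$ samples needs $\Omega(\epsilon^{-2})$ bits, even for the Gaussian kernel and with unrestricted access to each sample (Theorem~\ref{thm:lower}).
\end{itemize}

The algorithm alternates least squares regressions between the two views. The usual analysis of such a scheme solves each regression accurately, which here would impose a slow nonparametric rate. We keep the step size constant instead. The fitted functions may then have constant variance at each point, but their noise is \emph{white}: its variance along any fixed direction is $O(1/n)$. Conditional expectation does not amplify white noise, and the next regression treats bounded pointwise variance as ordinary label noise. These two properties maintain each other through the whole iteration.

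\section{Related work}

Alternating regressions for nonlinear CCA go back to Breiman and Friedman~\cite{BF}. For the batch, ridge-regularized kernel estimator~\cite{BJ}, Fukumizu, Bach and Gretton~\cite{FBG} proved consistency, and Fan and Lian~\cite{FL} obtained nonparametric minimax rates under eigenvalue decay. Limit laws are known at a fixed regularization level~\cite{CGER} and for density-based estimators under smoothness of the joint density~\cite{DFG}. The scalable methods of~\cite{LSSGS,WL,XLS} use random features. To our knowledge, none of them has a convergence guarantee for the population canonical functions.

For linear CCA, Ge et al.~\cite{GJKNS} analyze inexact alternating least squares. The closest streaming results are those of Arora et al.~\cite{AMMS}, Bhatia et al.~\cite{BPFBJ} and Gao et al.~\cite{GGSWW}. They require covariances bounded below, which fails for every covariance operator of infinite rank. For Gaussian data in finite dimension, Anderson~\cite{And} derived the limit law of sample CCA. Cai and Zhang~\cite{CZ} and Ma and Li~\cite{ML} showed that its leading error term in one view is free of the dimension of the other.

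Our proofs borrow several ideas. The analysis of a single regression combines the loss bound of~\cite{CLW} with the covariance method for averaged least squares~\cite{BM,DB}; see~\cite{CRR} for random features. Tracking tangents of principal angles is standard for noisy power iterations~\cite{HP}, and averaging for efficiency follows~\cite{PJ}. That undersmoothing and sample splitting give root-$n$ estimates of functionals is known for regression~\cite{NR,MBKW}. What we add is a noise invariant that survives an unbounded number of nested regressions. The query models in our lower bounds follow~\cite{CMS,CSS}, and the memory bound is related to those for distribution testing~\cite{DGKR}.

\section{Preliminaries}

\subsection{Kernels and covariance operators}

Let $z$ be a random variable and $\kappa$ a measurable positive definite kernel with $\kappa(z,z)\le1$ and reproducing kernel Hilbert space (RKHS) $\cF$. All Hilbert spaces are assumed separable. Unmarked norms and inner products of functions are those of $L_2$ under the law of $z$. Let $\iota:\cF\to L_2$ be the inclusion and $\cH$ the closure of its range. The covariance operator $A=\iota^*\iota$ and the integral operator $K=\iota\iota^*$ have spectra in $[0,1]$.

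We treat a list $F=(f_1,\dots,f_k)$ of functions as a matrix with $k$ columns. Thus $F(z)$ is a row vector, $F^\top G$ is the matrix of $L_2$ inner products, and $\|F\|^2=\sum_j\|f_j\|^2$, with the same convention for $\|F\|_\cF$. For finite matrices $\|\cdot\|$ is the Frobenius norm, and for vectors $|\cdot|$ is the Euclidean norm. For $\tau>0$, define the approximation error
\[
a(F;\tau)=\min_{G\in\cF^k}\Big\{\|F-G\|^2+\frac{\|G\|_\cF^2}{\tau}\Big\}=\tr\,F^\top(I+\tau K)^{-1}F .
\]
It is at most $\|F\|_\cF^2/\tau$, and it tends to $0$ as $\tau\to\infty$ for every $F\in\cH^k$.

\subsection{Kernel CCA}

We observe independent pairs $(x_t,y_t)\sim P$. The two views have kernels $\kappa_X$ and $\kappa_Y$, and subscripts mark the associated objects. Define the contraction $T:\cH_Y\to\cH_X$ by $\langle f,Tg\rangle=\E f(x)g(y)$. The top $k$ canonical functions are $L_2$-orthonormal lists $U=(u_1,\dots,u_k)$ and $V=(v_1,\dots,v_k)$ with
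\[
TV=UR,\qquad T^*U=VR,\qquad R=\operatorname{diag}(\rho_1,\dots,\rho_k),
\]
where $\rho_1\ge\dots\ge\rho_k\ge\rho_{k+1}:=\|T-URV^\top\|_{\rm op}$. We do not assume that $T$ is compact. As in~\cite{XLS}, moments are uncentered. If both spaces contain the constants, these form a first pair with $\rho_1=1$, and the remaining pairs are those of centered CCA.

\subsection{Random feature approximation}

Suppose $\kappa(z,z')=\E_\omega\phi_\omega(z)\phi_\omega(z')$ with $|\phi_\omega(z)|\le1$. A \emph{pool} of $D$ features gives the map $\Phi(z)=D^{-1/2}(\phi_{\omega_i}(z))_{i\le D}\in\R^D$ and the kernel $\Phi(z)^\top\Phi(z')$. We put hats on the objects associated with this kernel.

\begin{lemma}\label{lem:rf}
Almost surely $\hat\cF\subseteq\cH$. If $D\ge\tau$, then $\E\,\hat a(F;\tau)\le2a(F;\tau)$ for every fixed $F$.
\end{lemma}

Different pools are independent. Within a pool, our proofs need only pairwise independence of the $\omega_i$.

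\section{Algorithm}

\subsection{Stochastic functional gradient update}

Write $p=F(x_t)$ and $q=G(y_t)$ for the current evaluations. The single-sample KCCA rule of~\cite[Algorithm 4]{XLS} moves $F$ in the direction $\kappa_X(x_t,\cdot)(q-pW)$, where $W=p^\top q+q^\top p$. Because $W$ uses the same sample, this rule is biased. Indeed, $(q-pW)p^\top=qp^\top(1-2|p|^2)$. So when $\cH_X=L_2$, the mean update vanishes at a nonzero multiple of $(U,V)$ only if $|U(x)|$ takes a single nonzero value.

We therefore change the rule in two ways. We replace $W$ by the identity, and we freeze the other view for a block of $m$ samples. With inputs $z_t$ and targets $W_t\in\R^{1\times k}$, a block runs
\begin{equation}\label{eq:lms}
\gamma_0=0,\qquad \gamma_t=\gamma_{t-1}+\eta\,\kappa(z_t,\cdot)\big(W_t-\gamma_{t-1}(z_t)\big),\qquad \bar\gamma=\frac1m\sum_{t=1}^m\gamma_t .
\end{equation}

\subsection{Doubly stochastic update}

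Each block replaces $\kappa$ by the kernel of a new pool. As in~\cite{Dai,XLS}, features are regenerated from a seed when needed.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1: Pass$(\{z_t,W_t\}_{t=1}^m,\eta)$}
\smallskip\hrule
\begin{enumerate}\itemsep0pt
\item Choose a seed for a new pool of $D=\lceil\eta m\rceil$ features. Set $\Theta_0=0\in\R^{D\times k}$.
\item For $t=1,\dots,m$, set $\Theta_t=\Theta_{t-1}+\eta\,\Phi(z_t)\big(W_t-\Phi(z_t)^\top\Theta_{t-1}\big)$.
\item Return $\Phi(\cdot)^\top\frac1m\sum_t\Theta_t$.
\end{enumerate}
\hrule\smallskip
\noindent{\bf Algorithm 2: One-pass KCCA$(F_0,G_0,m_1,\eta)$}
\smallskip\hrule\smallskip
\noindent For $s=1,2,\dots$:
\begin{enumerate}\itemsep0pt
\item On the next $m_s$ pairs, compute side by side
\[
F_s=\text{Pass}(\{x_t,G_{s-1}(y_t)\},\eta),\qquad G_s=\text{Pass}(\{y_t,F_{s-1}(x_t)\},\eta).
\]
\item Discard $F_{s-1}$ and $G_{s-1}$. Set $m_{s+1}=\lfloor(1+\eta)m_s\rfloor$.
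\end{enumerate}
\hrule\medskip

After $n_s=m_1+\dots+m_s$ pairs, the algorithm has made $O(n_s^2)$ feature evaluations and $O(kn_s^2)$ arithmetic operations. It holds $O(kn_s)$ coefficients, four seeds and no data. Each pass is linear in its targets. Hence $F_s$ and $G_s$ may be multiplied by any invertible $k\times k$ matrices, for numerical stability, without changing later spans.

\section{Analysis}

This section states the results and outlines the arguments. Complete proofs are in the appendix.

\subsection{Notations}

The letters $C$ and $c$ denote positive absolute constants, and $\tau_s=\eta m_s$. To compare subspaces we use the bases
\[
[F]=F(U^\top F)^{-1},\qquad [G]=G(V^\top G)^{-1}.
\]
The error $[F]-U$ depends only on the span of $F$ and is orthogonal to $U$. Its squared norm is the sum of the squared tangents of the principal angles. For a random list $N$, we use a weak and a pointwise seminorm,
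\[
\wn{N}^2=\sup_{\|h\|\le1}\E|h^\top N|^2,\qquad \pn{N}^2=\sup_z\E|N(z)|^2 .
\]
Results are stated for the first view and hold symmetrically for the second.

\subsection{Conditions and assumptions}

Besides boundedness of the features, we assume only that the KCCA problem has a solution in the RKHS, with a gap:
\begin{equation}\label{eq:ass}
\|U\|_{\cF_X}\le M,\qquad \|V\|_{\cF_Y}\le M,\qquad \rho_k^2-\rho_{k+1}^2\ge\Delta>0 .
\end{equation}
The start $F_0\in\cH_X^k$, $G_0\in\cH_Y^k$ consists of bounded functions such that $[F_0]$ and $[G_0]$ exist. Let $b_0$ be an upper bound on $\|[F_0]-U\|^2$ and $\|[G_0]-V\|^2$. It can be arbitrarily large, so a random start is enough.

\begin{lemma}\label{lem:start}
Let $F_0=\Phi(\cdot)^\top\Theta$, where the pool has at least $4M^4/\delta$ features and $\Theta$ has independent standard Gaussian entries. With probability at least $1-3\delta$, we have $\|[F_0]-U\|^2\le2M^2k^4/\delta^3$.
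\end{lemma}

From now on we condition on the start. Theorems~\ref{thm:rate}, \ref{thm:clt} and~\ref{thm:l2} also hold when~\eqref{eq:lms} is run with the exact kernels, in which case no feature representation is needed.

\subsection{Convergence rate}

\begin{theorem}\label{thm:rate}
Assume~\eqref{eq:ass}. Let $0<\delta<1$, $\eta\le\Delta/320$ and $m_1\ge CM^2(k+b_0)/(\Delta^2\eta^2\delta)$. There is an event $\cE$ of probability at least $1-\delta$ on which all $[F_s]$ and $[G_s]$ exist, such that for every $s\ge1$ and every $h\in L_2$ with $\|h\|\le1$,
\[
\E\Big[\mathbf 1_\cE\,\big|h^\top([F_s]-U)\big|^2\Big]\le\frac{CM^2}{\Delta^2\eta^2\,n_s}+\frac{18\,b_0m_1^2}{\eta^2\,n_s^2}.
\]
\end{theorem}

So in any orthonormal basis, each coefficient of the canonical functions is learned at the parametric rate. If $\cH_X$ has finite dimension, summing over a basis gives mean square error $O(\dim\cH_X/n_s)$, however complex the second view is.

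\medskip\noindent{\bf Proof sketch}
We split $[F_s]-U=N_s+B_s$ and show by induction that
\[
\wn{N_s}^2=O(1/m_s),\qquad \pn{N_s}^2=O(\eta),\qquad \E\|B_s\|^2=O(1/\tau_s).
\]
A pass maps an input with squared weak norm $w$ to a mean output with squared pointwise norm at most $\tau_sw$. It maps targets with pointwise second moment $\nu$ to new noise with squared weak norm $O(\nu/m_s)$. One trip around this loop gains the factor $\tau_s/m_s=\eta$, and the gap contracts the old noise. Only $B_s$ carries the initial error, and it barely disturbs the overlap with $U$ or $V$. This is why the convergence is global.

\subsection{Statistical efficiency}

For the sharp constant we average over blocks. Fix a final block length $m$, set $m_1=\lfloor\sqrt m\rfloor$, and cap the block lengths of Algorithm 2 at $m$. Let $s_0$ be the first block of length $m$, and run $L=\lceil\eta^{-2}\rceil$ further blocks. Return
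\[
\bar F=\frac1L\sum_{s=s_0}^{s_0+L-1}F_sC_s^{-1},\qquad C_s=\frac1m\sum_{t\in\text{block }s+1}F_0(x_t)^\top F_s(x_t).
\]
This is still one pass, with $O(kn)$ memory for $n$ pairs in total.

It suffices to consider $h\in\cH_X$ orthogonal to $U$. Because of the gap, for each $j\le k$ there are unique $f_j\in\cH_X$ and $g_j\in\cH_Y$, orthogonal to $U$ and $V$ respectively, with
\begin{equation}\label{eq:fg}
\rho_jf_j-Tg_j=h,\qquad \rho_jg_j=T^*f_j .
\end{equation}
Explicitly, $f_j=\rho_j(\rho_j^2-TT^*)^{-1}h$, with the inverse taken on the complement of $U$. Define $\psi=(\psi_1,\dots,\psi_k)$ by
\[
\psi_j(x,y)=f_j(x)\big(v_j(y)-\rho_ju_j(x)\big)+g_j(y)\big(u_j(x)-\rho_jv_j(y)\big).
\]

\begin{theorem}\label{thm:clt}
Assume~\eqref{eq:ass}, and fix $P$, $h$ and the start. Let $m\to\infty$ and $\eta\to0$ in such a way that
\begin{equation}\label{eq:slow}
\eta^6m\to\infty,\qquad \sum_{j\le k}\big(a_X(f_j;\eta m)+a_Y(g_j;\eta m)\big)=o(\eta^3).
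\end{equation}
Then
\[
\sqrt n\;h^\top([\bar F]-U)=\frac1{\sqrt n}\sum_{t=1}^n\psi(x_t,y_t)+o_P(1)\ \Longrightarrow\ \mathcal N(0,\E\psi^\top\psi).
\]
Moreover, let $U(P')$ denote the canonical functions of a distribution $P'$. Then $\psi$ is the efficient influence function at $P$, in the nonparametric model, of the parameter $P'\mapsto h^\top[U(P')]$, with inner products taken under $P$.
\end{theorem}

By the convolution theorem~\cite[Theorem 25.20 and Lemma 25.23]{vdV}, an estimator with this expansion is regular, and no regular estimator has a smaller asymptotic covariance. For every $h$, condition~\eqref{eq:slow} holds once $\eta$ decreases slowly enough, because the approximation errors tend to zero. The explicit choice $\eta=1/\log m$ works whenever $f_j$ and $g_j$ lie in the ranges of some positive powers of $K_X$ and $K_Y$.

\medskip\noindent{\bf Proof sketch}
Along a fixed direction, the errors obey a linear recursion driven by sample means of the residuals. The bounds behind Theorem~\ref{thm:rate} control the remainder. Along the directions in~\eqref{eq:fg}, the sum of these recursions telescopes.

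\subsection{Lower bounds}

Consider the problems satisfying~\eqref{eq:ass} with $k=1$, $M=8$ and $\Delta=3/8$ in which $x$ is uniform on $\{\pm1\}^2$ and $\kappa_X(x,x')=x^\top x'/2$. The first canonical function is then $x^{(1)}\cos\vartheta+x^{(2)}\sin\vartheta$ for an angle $\vartheta$ modulo $\pi$. Call an algorithm \emph{$\epsilon$-accurate} if, on every such problem, it finds $\vartheta$ within $\epsilon/10$ with probability at least $2/3$. It may be randomized and adaptive, and it knows the kernels and feature maps. Costs are measured in the worst case.

\begin{theorem}\label{thm:lower}
Let $\epsilon^{-2}\ge16$ be an integer, and let an $\epsilon$-accurate algorithm read $n$ pairs.
\begin{enumerate}\itemsep0pt
\item[(a)] It has $n\ge c\,\epsilon^{-2}$.
\item[(b)] If it sees the second view only through kernel values $\kappa_Y(y_t,y_{t'})$, or only through feature values $\phi_\omega(y_t)$, then it requests at least $c\,\epsilon^{-4}$ values, however large $n$ is.
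\item[(c)] If it makes one pass and keeps $S\ge1$ bits between samples, then $n^2S\ge c\,\epsilon^{-6}$. This holds with full access to the current sample, unlimited computation and free read-only random bits.
\end{enumerate}
Parts (a) and (c), and the kernel case of (b), hold already for a Gaussian kernel $\kappa_Y$.
\end{theorem}

By Theorem~\ref{thm:rate}, Algorithm 2 is $\epsilon$-accurate with $O(\epsilon^{-2})$ pairs, $O(\epsilon^{-4})$ feature evaluations and $O(\epsilon^{-2})$ stored numbers. With exact kernels, the sequence $F_0,G_1,F_2,\dots$ costs $O(\epsilon^{-4})$ kernel values. The three resources are therefore optimal simultaneously, with memory matched up to the size of a stored number.

\medskip\noindent{\bf Proof sketch}
An RKHS of bounded radius can hide a component of amplitude $\epsilon$ that is spread over $\epsilon^{-2}$ coordinates of the second view. This component turns $\vartheta$ by about $\epsilon$, yet one evaluation carries only $O(\epsilon^4)$ information about it on average. For (c) we give the coordinates random signs. Detecting the component then requires remembering a constant fraction of the past.

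\section{Extensions}

\subsection{Convergence in mean square}

A final pass with a smaller step removes the white noise. Let $\lambda_i$ be the eigenvalues of $K_X$, and let $d(\tau)=\sum_i\min(1,\tau\lambda_i)$.

\begin{theorem}\label{thm:l2}
In the setting of Theorem~\ref{thm:rate}, let $H=\mathrm{Pass}(\{x_t,G_s(y_t)\},\eta')$ on $m_s$ new pairs, where $\eta'\le\eta$. Put $\tau'=\eta'm_s$. Then
\[
\E\Big[\mathbf 1_\cE\sum_{j\le k}\operatorname{dist}^2(u_j,\operatorname{span}H)\Big]=O\Big(\frac1{\tau'}+\frac{d(\tau')}{n_s}\Big),
\]
with a constant that depends only on $M,\Delta,\eta,b_0$ and $m_1$.
\end{theorem}

If $\lambda_i=O(i^{-b})$ with $b>1$, the best $\tau'$ gives $O(n_s^{-b/(b+1)})$. This is the usual rate of supervised regression over an RKHS ball~\cite{DB}, and it does not involve the spectrum of $\kappa_Y$.

\subsection{Linear CCA and other tasks}

Take linear kernels on the unit balls of $\R^{d_x}$ and $\R^{d_y}$. Update~\eqref{eq:lms} then costs $O(k(d_x+d_y))$ time and memory. Theorem~\ref{thm:rate} gives mean square error $O(d_x/n)$ in the first view, with the norm $M$ of the solution taking the place of the condition numbers. Additive kernels give the optimal transformations of~\cite{BF}. Taking $y$ to be a response gives the KCCA form of sliced inverse regression used in~\cite{XLS}.

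\section{Conclusions}

Unregularized kernel CCA can be solved in one pass from a random start, at the parametric rate along every fixed direction and with optimal asymptotic variance. The quadratic time and linear memory of doubly stochastic gradients are necessary for this rate. We have not determined the optimal dependence on $M$ and $\Delta$, and Theorem~\ref{thm:lower}(b) does not cover algorithms that mix kernel and feature queries.

\newpage
\appendix
\begin{center}{\Large Appendix}\end{center}

Section~\ref{app:rf} treats the random features and the start, and Section~\ref{app:pass} analyzes one block. Section~\ref{app:rate} proves Theorems~\ref{thm:rate} and~\ref{thm:l2}. Section~\ref{app:clt} proves Theorem~\ref{thm:clt}, and Section~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Random Features and Initialization}\label{app:rf}

\begin{proof}[Proof of Lemma~\ref{lem:rf}]
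Let $\Pi$ be the projection onto $\cH^\perp$. Since $K=\E\,\phi_\omega\otimes\phi_\omega$, we have $\E\|\Pi\phi_\omega\|^2=\tr(\Pi K)=0$, which gives the first claim.

The second is the sampling argument of~\cite{RaRe}. Every $g\in\cF$ can be written as $\E_\omega\beta(\omega)\phi_\omega$ with $\E\beta^2=\|g\|_\cF^2$~\cite[Theorem 4.21]{SC}. The function $\hat g=D^{-1}\sum_i\beta(\omega_i)\phi_{\omega_i}$ has mean $g$, and
\[
\E\|\hat g\|_{\hat\cF}^2\le\|g\|_\cF^2,\qquad \E\|f-\hat g\|^2\le\|f-g\|^2+\|g\|_\cF^2/D .
\]
Apply this to each column of the minimizer in $a(F;\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
For $u\in\operatorname{span}U$ with $\|u\|=1$, we have $1=\langle u,Au\rangle_\cF\le M\langle u,Ku\rangle^{1/2}$. Hence $U^\top KU\succeq M^{-2}I$. The matrix $\hat\Sigma=U^\top\hat KU$ averages pairwise independent matrices of norm at most $1$ with this mean. By Chebyshev's inequality, $\hat\Sigma\succeq I/(2M^2)$ with probability at least $1-\delta$.

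Given such a pool, $U^\top F_0=\hat\Sigma^{1/2}Z$ for a standard Gaussian $k\times k$ matrix $Z$. The norm of each row of $Z^{-1}$ is the reciprocal of the distance from one column of $Z$ to the span of the others. This distance has the law of $|\mathcal N(0,1)|$. So $\|Z^{-1}\|^2\le k^3/\delta^2$ with probability at least $1-\delta$. By Markov's inequality, $\|F_0\|^2\le k/\delta$ with probability at least $1-\delta$. Finally, $\|[F_0]-U\|\le\|F_0\|\,\|(U^\top F_0)^{-1}\|_{\rm op}$.
\end{proof}

\section{One Block}\label{app:pass}

Let $z$ be one of the two views and $\cH$ its closed space. Fix a kernel $\kappa$ with $\kappa(z,z)\le1$ whose RKHS lies in $\cH$. In this section $\cF,\iota,A,K$ and $a$ refer to this kernel. Let $W(x,y)\in\R^{1\times k}$ be a square integrable random function independent of the block, and let $\bar W$ be its $L_2(P)$ projection onto $\cH^k$. Run~\eqref{eq:lms} with $W_t=W(x_t,y_t)$ and $\eta\le1/2$. Write $\E_t$ for expectation given $W$ and the first $t-1$ pairs. For fixed $h\in L_2$, set
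\[
\tau=\eta m,\quad e_t=W_t-\gamma_{t-1}(z_t),\quad Q=I-\frac1m\sum_{t=1}^m(I-\eta K)^t,\quad h_t=h-(I-\eta K)^{m-t+1}h .
\]

\begin{lemma}\label{lem:pass}
(a) We have $0\preceq Q\preceq\min(I,\tau K)$ and $I-Q\preceq2(I+\tau K)^{-1}$. The output is $\bar\gamma=Q\bar W+\Xi$, where $\Xi$ is linear in $W$, $\E[\Xi\mid W]=0$, and
\[
h^\top\Xi=\frac1m\sum_{t=1}^m\big(h_t(z_t)e_t-\E_t[h_t(z_t)e_t]\big).
\]
(b) Let $\ell=\E\inf_{\gamma\in\cF^k}\{\|\gamma\|_\cF^2/\tau+2\|W-\gamma\|_{L_2(P)}^2\}$. Then
\[
\E\|\Xi\|^2\le\eta\ell,\qquad \E|h^\top\Xi|^2\le2\eta\ell\,a(h;\tau).
\]
(c) Suppose that $\wn{\bar W}^2\le w$, that $\E|W(x,y)|^2\le\sigma^2$ for every fixed $(x,y)$, and that $\nu\ge4(\sigma^2+\tau w)$. Then
\begin{gather*}
\pn{Q\bar W}^2\le\tau w,\qquad \pn{\Xi}^2\le\eta\nu,\qquad \pn{\gamma_t}^2\le\tau w+\eta\nu,\\
\E\big[|e_t|^2\,\big|\,x_t,y_t\big]\le\nu,\qquad \E|h^\top\Xi|^2\le\frac\nu m\,\|\min(I,\tau K)h\|^2 .
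\end{gather*}
\end{lemma}

\begin{proof}
(a) For $t\le m$ and $\lambda\in[0,1]$, let $\chi_t(\lambda)=\eta\sum_{i=0}^{t-1}(1-\eta\lambda)^i$. Then
\begin{equation}\label{eq:chi}
\lambda\chi_t(\lambda)=1-(1-\eta\lambda)^t,\qquad 0\le\chi_t(\lambda)\le\min(\tau,1/\lambda)\le\frac{2\tau}{1+\tau\lambda},\qquad \lambda\chi_t(\lambda)^2\le\tau .
\end{equation}
The operator bounds follow from $Q=\frac1m\sum_tK\chi_t(K)$ and $I-Q\preceq\chi_m(K)/\tau$.

Since $\E_t[\kappa(z_t,\cdot)e_t]=\iota^*\bar W-A\gamma_{t-1}$, the update is
\[
\gamma_t=(I-\eta A)\gamma_{t-1}+\eta\,\iota^*\bar W+\eta\,\xi_t,\qquad \xi_t=\kappa(z_t,\cdot)e_t-\E_t[\kappa(z_t,\cdot)e_t].
\]
Thus $\gamma_t=\gamma_t^\circ+\delta_t$, where $\gamma_t^\circ=\chi_t(A)\iota^*\bar W$, $\delta_0=0$ and $\delta_t=(I-\eta A)\delta_{t-1}+\eta\xi_t$. The average of the $\gamma_t^\circ$ is $Q\bar W$. The average of the $\delta_t$ is $\Xi=\frac1m\sum_t\chi_{m-t+1}(A)\xi_t$. The formula for $h^\top\Xi$ follows because $h_t=\iota\chi_{m-t+1}(A)\iota^*h$.

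(b) Condition on $W$, fix $\gamma\in\cF^k$, and let $d_t=W_t-\gamma(z_t)$. Expanding the square and using $\eta\le1/2$,
\[
\|\gamma_t-\gamma\|_\cF^2-\|\gamma_{t-1}-\gamma\|_\cF^2\le2\eta\,e_t(d_t-e_t)^\top+\eta^2|e_t|^2\le\eta\,(2|d_t|^2-|e_t|^2).
\]
Summing and optimizing over $\gamma$ gives $\frac1m\sum_t\E|e_t|^2\le\ell$. The $\xi_t$ are martingale differences, so~\eqref{eq:chi} yields $\E\|\Xi\|^2\le\tau m^{-2}\sum_t\E|e_t|^2\le\eta\ell$. Also
\[
\sup_z h_t(z)^2\le\|h_t\|_\cF^2=\langle h,K\chi_{m-t+1}(K)^2h\rangle\le2\tau\,a(h;\tau),
\]
and the second bound follows from the formula in (a).

(c) We have $\gamma_t^\circ(z)=\big(\iota\chi_t(A)\kappa(z,\cdot)\big)^\top\bar W$, and this test function has squared norm at most $\tau$. Hence $\pn{\gamma_t^\circ}^2\le\tau w$.

Let $\Sigma_t=\sum_{j\le k}\E\,\delta_{t,j}\otimes\delta_{t,j}$, as an operator on $\cF$. We show by induction that $\Sigma_t\preceq\eta\nu I$, which implies $\pn{\delta_t}^2\le\eta\nu$. Suppose it holds at $t-1$. The pair $(x_t,y_t)$ is independent of $(W,\delta_{t-1})$, and $\E[\delta_{t-1}\mid W]=0$. Therefore
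\[
\E\big[|e_t|^2\,\big|\,x_t,y_t\big]\le2\sigma^2+2\tau w+\eta\nu\le\nu .
\]
It follows that
\[
\Sigma_t\preceq(I-\eta A)\Sigma_{t-1}(I-\eta A)+\eta^2\nu A\preceq\eta\nu\big((I-\eta A)^2+\eta A\big)\preceq\eta\nu I .
\]
The three pointwise bounds now follow from orthogonality of $\gamma_t^\circ$ and $\delta_t$ and from convexity. Finally, (a) gives $\E|h^\top\Xi|^2\le\nu m^{-2}\sum_t\|h_t\|^2$, and $\|h_t\|\le\|\min(I,\tau K)h\|$.
\end{proof}

\section{Convergence Rate}\label{app:rate}

\subsection{The normalized process}

We define an auxiliary process that uses the same data and pools as the algorithm. Let $\tilde F_0=[F_0]$ and $\tilde G_0=[G_0]$. In block $s$, put
\[
G_s'=\mathrm{Pass}(\{y_t,\tilde F_{s-1}(x_t)\},\eta),\qquad \Gamma_s=V^\top G_s' .
\]
If $\|\Gamma_s-R\|\le\Delta/8$, set $\tilde G_s=G_s'\Gamma_s^{-1}$. Otherwise \emph{reset} to $\tilde G_s=V$. Define $\tilde F_s$ symmetrically from $\tilde G_{s-1}$. Let $\cE$ be the event that no reset occurs. By linearity, $\tilde F_s=[F_s]$ and $\tilde G_s=[G_s]$ on $\cE$.

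Let $\alpha=\rho_{k+1}^2+3\Delta/4\le1$. When there is no reset,
\begin{equation}\label{eq:alpha}
\sigma_{\min}(\Gamma_s)^2\ge(\rho_k-\Delta/8)^2\ge\rho_k^2-\Delta/4\ge\alpha .
\end{equation}

\begin{lemma}\label{lem:main}
Suppose $\eta\le\Delta/320$, $\tau_1\ge160M^2/\Delta^2$ and $m_s\le m_{s+1}\le(1+\eta)m_s$ for all $s$. In each view, the error $\tilde F_s-U$ or $\tilde G_s-V$ can be written as $N_s+B_s$, with both parts orthogonal to $U$ or $V$ respectively, such that
\[
\wn{N_s}^2\le w_s:=\frac{80M^2}{\Delta m_s},\qquad \pn{N_s}^2\le\frac{320\eta M^2}{\Delta},\qquad \E\|B_s\|^2\le b_0\Big(1-\frac\Delta2\Big)^s+\frac{160M^2}{\Delta^2\tau_s}.
\]
Moreover, $\E\|\Gamma_s-R\|^2\le CM^2(k+b_0)/\tau_s$.
\end{lemma}

\begin{proof}
Take $N_0=0$, let $B_0$ be the initial error, and set $m_0=m_1$. By symmetry it suffices to go from $\tilde F_{s-1}=U+N+B$ to $\tilde G_s$. Write $m=m_s$, $\tau=\tau_s$, $\rho=\rho_{k+1}$ and $b=\E\|B\|^2$.

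We apply Lemma~\ref{lem:pass} conditionally on the new pool, which is independent of $(N,B)$. Put $\hat a=\hat a(V;\tau)$. Lemmas~\ref{lem:rf} and~\ref{lem:pass}(a) give
\begin{equation}\label{eq:ahat}
\E\,\hat a\le2M^2/\tau,\qquad \|(I-Q)V\|^2\le2\hat a .
\end{equation}

\emph{Decomposition.} Let $r(x,y)=U(x)-V(y)R$. Since $|U(x)|,|V(y)|\le M$, we have $|r|\le2M$. The projection of $r$ onto $\cH_Y^k$ is zero. Split the target into three parts,
\[
\tilde F_{s-1}(x)=V(y)R+\big(r(x,y)+N(x)\big)+B(x).
\]
Their projections are $VR$, $T^*N$ and $T^*B$. Call their fluctuations $\Xi_1,\Xi_2,\Xi_3$. Then
\begin{equation}\label{eq:dec}
G_s'=VR+J+J',\qquad J=QT^*N+\Xi_2,\qquad J'=QT^*B-(I-Q)VR+\Xi_1+\Xi_3 .
\end{equation}
With $\Pi=I-VV^\top$, set $N_s=\Pi J\Gamma_s^{-1}$ and $B_s=\Pi J'\Gamma_s^{-1}$ when there is no reset, and $N_s=B_s=0$ otherwise. By~\eqref{eq:alpha}, right multiplication by $\Gamma_s^{-1}$ increases each squared seminorm by a factor of at most $1/\alpha$. This holds outcome by outcome, so the dependence of $\Gamma_s$ on $J$ and $J'$ does no harm.

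\emph{The white part.} Since $N$ is orthogonal to $U$,
\[
\wn{T^*N}^2\le\rho^2w_{s-1}\le(\rho^2+\Delta/4)\,w_s=:w .
\]
We have $\pn{N}\le M$ and $\tau w\le\tau w_s\le M^2$. So Lemma~\ref{lem:pass}(c) applies to the second part of the target with $\sigma=3M$ and $\nu=40M^2$. Note that $\nu/m=\Delta w_s/2$, so $w+\nu/m=\alpha w_s$. Because $\Xi_2$ is centered given $N$ and the pool,
\[
\wn{J}^2\le w+\nu/m=\alpha w_s,\qquad \pn{J}^2\le\tau w+\eta\nu=\tau\alpha w_s .
\]
The first bound gives $\wn{N_s}^2\le w_s$. The row $V(y)V^\top J$ is $J$ tested against a function of norm $|V(y)|\le M\le\sqrt\tau$. Hence $\pn{\Pi J}\le2\sqrt{\tau\alpha w_s}$, and $\pn{N_s}^2\le4\tau w_s=320\eta M^2/\Delta$.

\emph{The small part.} Lemma~\ref{lem:pass}(b) applies to $\Xi_1$ with $\ell\le2\hat a$ and to $\Xi_3$ with $\ell\le2b$. Both are centered given $B$ and the pool. Therefore
\begin{align*}
\E\|J'\|^2&\le\E\big(\rho\|B\|+\sqrt{2\hat a}\big)^2+4\eta(\E\hat a+b)\\
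&\le\Big(\rho^2+\frac\Delta8+4\eta\Big)b+\Big(2+\frac{16}\Delta+4\eta\Big)\E\hat a
\ \le\ \Big(\alpha-\frac\Delta2\Big)b+\frac{40M^2}{\Delta\tau}.
\end{align*}
Divide by $\alpha$ and insert the induction hypothesis. We have $1/\tau_{s-1}\le(1+\eta)/\tau$ and $(1-\frac\Delta{2\alpha})(1+\eta)\le1-\frac\Delta{4\alpha}$. Thus
\[
\E\|B_s\|^2\le b_0\Big(1-\frac\Delta2\Big)^s+\Big(1-\frac\Delta{4\alpha}\Big)\frac{160M^2}{\Delta^2\tau}+\frac{40M^2}{\alpha\Delta\tau},
\]
which is the claimed bound.

\emph{The overlap.} Since $V^\top T^*(N+B)=0$, equation~\eqref{eq:dec} gives
\[
\Gamma_s-R=-\big((I-Q)V\big)^\top T^*(N+B)-V^\top(I-Q)VR+V^\top\Xi_1+V^\top\Xi_2+V^\top\Xi_3 .
\]
Given the pool, the five terms have second moments at most $4\hat a(w_{s-1}+b)$, $2\hat a$, $2\eta\hat a$, $k\nu/m$ and $4\eta b\hat a$. The last of these uses the second bound of Lemma~\ref{lem:pass}(b). Now apply~\eqref{eq:ahat}, together with $w_{s-1}\le1$ and $b\le b_0+1$.
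\end{proof}

\subsection{Proofs of the rates}

By Markov's inequality, Lemma~\ref{lem:main} gives the first bound below. The second follows from $(1-\Delta/2)(1+\eta)^2\le1$.
\begin{equation}\label{eq:fail}
\Pr(\cE^c)\le\frac{CM^2(k+b_0)}{\Delta^2}\sum_s\frac1{\tau_s},\qquad \Big(1-\frac\Delta2\Big)^s\le\Big(\frac{m_1}{m_s}\Big)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The hypotheses of Lemma~\ref{lem:main} hold. Since $\eta m_1\ge2$, we have $m_{s+1}\ge(1+\eta/2)m_s$. Hence $\sum_s1/\tau_s\le3/(\eta^2m_1)$ and $n_s\le3m_s/\eta$. The first inequality and~\eqref{eq:fail} give $\Pr(\cE^c)\le\delta$. The expectation in the theorem is at most $2\wn{N_s}^2+2\E\|B_s\|^2$. Substitute Lemma~\ref{lem:main}, \eqref{eq:fail} and $m_s\ge\eta n_s/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
On $\cE$, the list $H$ has the same span as the output $\tilde H$ obtained with targets $\tilde G_s=V+N+B$. As in~\eqref{eq:dec},
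\[
\tilde H-UR=QTN+\Xi_2+QTB-(I-Q)UR+\Xi_1+\Xi_3 .
\]
As before, the last four terms have second moments at most $C(M^2/\tau'+\E\|B\|^2)=O(1/\tau')$.

Let $\hat d=\tr\min(I,\tau'\hat K)$. Summing the weak bounds over an orthonormal basis gives, conditionally on the pool, $\E\|QTN\|^2\le w_s\hat d$ and $\E\|\Xi_2\|^2\le40M^2\hat d/m_s$. In an eigenbasis $(\varphi_i)$ of $K_X$, we have $\hat d\le\sum_i\min(1,\tau'\langle\varphi_i,\hat K\varphi_i\rangle)$. So $\E\hat d\le d(\tau')$ by Jensen's inequality. Finally, $\sum_j\operatorname{dist}^2(u_j,\operatorname{span}\tilde H)\le\|\tilde H-UR\|^2/\rho_k^2$, and $\rho_k^2\ge\Delta$.
\end{proof}

\section{Statistical Efficiency}\label{app:clt}

In this section, $O(\cdot)$ hides dependence on $P$, $h$ and the start. Let $\tau=\eta m$, $E_s^X=\tilde F_s-U$ and $E_s^Y=\tilde G_s-V$. We have $n=Lm+O(m/\eta)$, so $Lm/n\to1$ and $n/\tau=O(\eta^{-3})$. Lemma~\ref{lem:main} applies for all large $m$. By~\eqref{eq:fail} and~\eqref{eq:slow},
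\[
\Pr(\cE^c)=O\big(\eta^{-2}m^{-1/2}+L/\tau\big)\to0 .
\]
For $s\ge s_0$, in both views,
\begin{equation}\label{eq:late}
\wn{E_s}^2+\E\|B_s\|^2+\E\|\Gamma_s-R\|^2=O(1/\tau),\qquad \pn{N_s}^2=O(\eta).
\end{equation}

\paragraph{Step 1: removing the normalization.}
Let $\tilde C_s$ be $C_s$ with $\tilde F_s$ in place of $F_s$. On $\cE$, we have $F_sC_s^{-1}=\tilde F_s\tilde C_s^{-1}$ whenever $\tilde C_s$ is invertible. The matrix $C_*=F_0^\top U$ is invertible, and $\tilde C_s-C_*$ is the sum of $F_0^\top E_s^X$ and a sampling error. The sampling error has second moment $O(1/m)$, because $F_0$ is bounded and $\E\|\tilde F_s\|^2=O(1)$. So $\E\|\tilde C_s-C_*\|^2=O(1/\tau)$.

Hence, with probability tending to one, all $L$ matrices are invertible, and $\tilde C_s^{-1}C_*=I+Z_s$ with $\max_s\|Z_s\|=O_P(\sqrt{L/\tau})$. Let $\bar Z$ be the average of the $Z_s$. Then $\bar FC_*=U(I+\bar Z)+\frac1L\sum_sE_s^X(I+Z_s)$. Using~\eqref{eq:late},
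\begin{equation}\label{eq:avg}
h^\top([\bar F]-U)=\frac1L\sum_{s=s_0}^{s_0+L-1}h^\top E_s^X+O_P(\sqrt L/\tau).
\end{equation}
The remainder is $o_P(n^{-1/2})$, since $\sqrt{nL}/\tau=O(\eta^{-3}m^{-1/2})$.

\paragraph{Step 2: linearizing one block.}
Let $g$ be one of the $g_j$, and put $a_g=a_Y(g;\tau)=o(\eta^3)$. For $s>s_0$, test~\eqref{eq:dec} against $g$, which is orthogonal to $V$. On $\cE$, this gives
\begin{equation}\label{eq:lin}
g^\top E_s^YR-(Tg)^\top E_{s-1}^X=\frac1m\sum_{t\in\text{block }s}g(y_t)r_t+\zeta_s+\zeta_s',
\end{equation}
where $r_t=r(x_t,y_t)$ and
\begin{align*}
\zeta_s&=g^\top\Xi_2-\frac1m\sum_tg(y_t)r_t,\\
\zeta_s'&=-g^\top E_s^Y(\Gamma_s-R)-\big((I-Q)g\big)^\top T^*E_{s-1}^X-g^\top(I-Q)VR+g^\top(\Xi_1+\Xi_3).
\end{align*}

We first bound $\zeta_s'$. By Cauchy--Schwarz and~\eqref{eq:late}, its first term has expected norm $O(1/\tau)$. Put $\hat a_g=\hat a(g;\tau)$. Given the pool, Lemma~\ref{lem:pass}(a,b) and~\eqref{eq:late} bound the expected norms of the other terms by $O\big(\sqrt{\hat a_g(\hat a+1/\tau)}\big)$. Lemma~\ref{lem:rf} and Cauchy--Schwarz then give
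\[
\E|\zeta_s'|=O\big(1/\tau+\sqrt{a_g/\tau}\big)=o(n^{-1/2}).
\]

Now consider $\zeta_s$. Let $e_t$ and $\gamma_t$ be the residuals and iterates for the target $r+N$, and let $g_t=g-(I-\eta\hat K)^{m-t+1}g$. We have $\E\,g(y)r(x,y)=0$. So by Lemma~\ref{lem:pass}(a), $m\zeta_s$ is the sum of the conditionally centered versions of
\[
(g_t-g)(y_t)\,e_t+g(y_t)\big(N(x_t)-\gamma_{t-1}(y_t)\big).
\]
Given $(x_t,y_t)$ and the pool, $e_t$ has second moment $O(1)$, and the last bracket has second moment $O(\eta)$. These follow from Lemma~\ref{lem:pass}(c) and~\eqref{eq:late}. Also $\frac1m\sum_t\|g_t-g\|^2\le\langle g,(I-Q)g\rangle\le2\hat a_g$. Hence $\E|\zeta_s|^2=O((a_g+\eta)/m)$. The $\zeta_s$ are martingale differences in $s$, so their average over $L$ blocks has second moment $o(1/n)$.

\paragraph{Step 3: telescoping.}
Take column $j$ of~\eqref{eq:lin} with $g=g_j$, and add column $j$ of the symmetric identity with $f=f_j$. Average over $s=s_0+1,\dots,s_0+L$. By Step 2, the right side is the mean of $\psi_j$ over the last $Lm$ pairs, plus $o_P(n^{-1/2})$. After a shift of the index, the left side is
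\[
\frac1L\sum_{s=s_0}^{s_0+L-1}\Big(\langle\rho_jf_j-Tg_j,E^X_{s,j}\rangle+\langle\rho_jg_j-T^*f_j,E^Y_{s,j}\rangle\Big)+O_P\Big(\frac1{L\sqrt\tau}\Big).
\]
By~\eqref{eq:fg}, the sum is coordinate $j$ of the main term in~\eqref{eq:avg}. The boundary term is $O_P(\sqrt{\eta/n})$. The function $\psi$ is centered and square integrable, and $Lm/n\to1$. This proves the expansion, and the central limit theorem gives the limit law.

\paragraph{Step 4: the influence function.}
Let $dP_\theta=(1+\theta\varsigma)\,dP$, with $\varsigma$ bounded and centered. Such scores are dense among the centered functions in $L_2(P)$. For small $\theta$, the spaces $\cH_X$ and $\cH_Y$ are unchanged. The forms $\E_\theta ff'$, $\E_\theta gg'$ and $\E_\theta fg$ are represented by bounded operators $I_\theta^X$, $I_\theta^Y$ and $T_\theta$ that are affine in $\theta$.

The canonical subspace of the first view is the top spectral subspace of $(I_\theta^X)^{-1}T_\theta(I_\theta^Y)^{-1}T_\theta^*$. By the gap, its spectral projection is a contour integral of the resolvent, and so is differentiable in $\theta$. The same holds for the second view. Hence the bases $U_\theta,V_\theta$ normalized by $U^\top U_\theta=V^\top V_\theta=I$ are differentiable. For a differentiable matrix $R_\theta$ with $R_0=R$, they satisfy
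\[
\E_\theta\big[g(y)\big(U_\theta(x)-V_\theta(y)R_\theta\big)\big]=0\qquad\text{for all }g\in\cH_Y .
\]
Differentiating at $0$ with $g$ orthogonal to $V$ gives $g^\top\dot VR-(Tg)^\top\dot U=\E[\varsigma\,g\,r]$. Combine this with the symmetric identity as in Step 3. The result is $h^\top\dot U=\E[\varsigma\psi]$ for every $\varsigma$, which says that $\psi$ is the efficient influence function. \qed

\section{Lower Bounds}\label{app:lower}

\subsection{Two families of problems}

Let $p=\epsilon^{-2}$ and $\mu=(\beta,1/2)^\top$, where $\beta\in\{0,\epsilon\}$ is unknown. In both families, $x$ is uniform on $\{\pm1\}^2$. Independently of $x$, a sample is \emph{heavy} or \emph{light} with probability $1/2$ each. Every sample carries a sign $\sigma$, and heavy samples have $\sigma=x^{(1)}$.

\emph{Family A.} Fix $\theta\in\{\pm1\}^p$. Heavy samples have label $j=0$. A light sample has a uniform label $j\in\{1,\dots,p\}$ independent of $x$, and $\E[\sigma\mid x,j]=\theta_j\mu^\top x$. Let $y=\sigma\mathbf e_j\in\R^{p+1}$ and $\kappa_Y(y,y')=\frac12e^{-|y-y'|^2/2}$. This kernel has cosine features bounded by $1$. The functions
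\[
\varphi_i=\frac{2}{1-e^{-2}}\big(\kappa_Y(\mathbf e_i,\cdot)-\kappa_Y(-\mathbf e_i,\cdot)\big)
\]
satisfy $\varphi_i(\sigma\mathbf e_j)=\sigma\mathbf 1_{i=j}$. They are orthogonal in $\cF_Y$, with squared norm $4/(1-e^{-2})\le5$. For $f(x)=b^\top x$,
\[
T^*f=\E[f(x)\mid y]=b^{(1)}\varphi_0+(b^\top\mu)\sum_{i\ge1}\theta_i\varphi_i .
\]

\emph{Family B.} A heavy sample has $y=\sigma$. A light sample has a latent sign with $\E[\sigma\mid x]=\mu^\top x$. Given $(x,\sigma)$, its $y\in\{\pm1\}^p$ has independent coordinates with mean $\epsilon\sigma$. A feature $\omega=(i,\omega_0)$ is uniform on $\{1,\dots,p\}\times\{\pm1\}$. Its value is $\omega_0y$ on heavy samples and $y^{(i)}$ on light ones.

The RKHS consists of the functions equal to $c_0y$ on heavy samples and $c^\top y$ on light ones, with squared norm $c_0^2+p|c|^2$. On light samples, $\E\,yy^\top=(1-\epsilon^2)I+\epsilon^2\mathbf 1\mathbf 1^\top$ and $\E[y\,b^\top x]=\epsilon(b^\top\mu)\mathbf 1$. So $T^*f$ has $c_0=b^{(1)}$ and $c=\epsilon(b^\top\mu)\mathbf 1/(2-\epsilon^2)$.

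\medskip
Put $\lambda=1$ in Family A and $\lambda=1/(2-\epsilon^2)$ in Family B. In both cases,
\[
TT^*=\tfrac12\operatorname{diag}(1,0)+\tfrac\lambda2\mu\mu^\top,\qquad \|T^*f\|_{\cF_Y}^2\le5\big((b^{(1)})^2+p\,(b^\top\mu)^2\big).
\]
Hence $\rho_1^2\ge1/2$, $\rho_1^2-\rho_2^2\ge3/8$ and $\tan2\vartheta=\lambda\beta/(1-\lambda/4+\lambda\beta^2)$. So $\vartheta=0$ if $\beta=0$, and $\epsilon/5<\vartheta\le\epsilon$ if $\beta=\epsilon$. For $b=(\cos\vartheta,\sin\vartheta)^\top$, we get $|b^\top\mu|\le2\epsilon$ and therefore $\|v_1\|_{\cF_Y}^2\le50$. Also $\|u_1\|_{\cF_X}^2=2$. All these problems thus belong to the class of Theorem~\ref{thm:lower}.

An $\epsilon$-accurate algorithm identifies $\beta$ with probability at least $2/3$. Give $\beta$ a uniform prior and fix the algorithm's random bits so that this success probability is preserved. By Pinsker's inequality, any record that determines the output then has Kullback--Leibler divergence
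\begin{equation}\label{eq:kl}
\mathrm{KL}(\beta=\epsilon\,\|\,\beta=0)\ge2/9 .
\end{equation}
We will use that two random signs with means $b'$ and $b$ have $\mathrm{KL}\le\chi^2=(b'-b)^2/(1-b^2)$.

\subsection{Samples and evaluations}

\emph{Part (a).} In Family A, only the signs of light samples have laws that depend on $\beta$. Given $x$ and $j$, each contributes at most $2\epsilon^2$ to the divergence. So~\eqref{eq:kl} requires $2n\epsilon^2\ge2/9$.

For part (b), we reveal for free every $x_t$, which samples are heavy, and the $y_t$ of the heavy samples. The law of this information does not depend on $\beta$. Let $q$ bound the number of queries.

\emph{Kernel values.} Use Family A with all $\theta_j=1$, so that the light labels are independent of all the $x_t$ and $\sigma_t$. Only queries on two distinct light samples are informative. We answer such a query by saying whether the labels are equal. If they are, we call both samples \emph{matched} and reveal both signs. This determines the kernel value.

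Given the transcript, the labels are uniform over the consistent assignments under either hypothesis, so the equality answers contribute no divergence. An unrevealed sign retains its law given $x_t$, so each newly matched sample contributes at most $2\epsilon^2$.

Consider an unmatched sample with fewer than $p/2$ earlier comparisons. Given the transcript and all other labels, its label is uniform on at least $p/2$ values. Its next comparison is therefore a match with probability at most $2/p$. A query involves two samples, so at most $4q/p$ samples are first matched in this way, in expectation. At most $4q/p$ samples take part in $p/2$ or more comparisons. The total divergence is at most $2\epsilon^2\cdot8q/p=16\epsilon^4q$.

\emph{Feature values.} Use Family B. An informative query reveals a new coordinate of a light $y_t$. Given the transcript, this coordinate has mean
\[
\epsilon\tanh\big(\operatorname{artanh}(\mu^\top x_t)+\ell_t\operatorname{artanh}\epsilon\big),
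\]
where $\ell_t$ is the sum of the coordinates of $y_t$ revealed so far. The function $\tanh$ is $1$-Lipschitz, and $\operatorname{artanh}$ is $3$-Lipschitz on $[-3/4,3/4]$. So the means under the two hypotheses differ by at most $3\epsilon^2$, and both are at most $1/4$ in absolute value. Each query contributes at most $10\epsilon^4$.

In both cases~\eqref{eq:kl} gives $q\ge c\,\epsilon^{-4}$, which proves (b).

\subsection{Memory}

If $S\ge p$, part (c) follows from (a). Assume $S\le p$, and use Family A with $\theta$ uniform on $\{\pm1\}^p$.

Describe a light sample by $(j,\sigma,\zeta,\xi)$, where $\zeta=\sigma x^{(1)}$ and $\xi=\sigma x^{(2)}$. The sign $\sigma$ is uniform and independent of the other three. Given $(\theta,j)$, the pair $(\zeta,\xi)$ has probability $\frac14(1+\beta\theta_j\zeta+\theta_j\xi/2)$. Thus $\xi$ has mean $\theta_j/2$ under both hypotheses, and
\begin{equation}\label{eq:zeta}
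\E[\zeta\mid\theta,j,\xi]=\frac{\beta\theta_j}{1+\theta_j\xi/2}=\frac43\,\beta\,\Big(\theta_j-\frac\xi2\Big).
\end{equation}

Cut the stream into blocks of length $m=\lceil\sqrt{Sp}\,\rceil\le p$, the last possibly shorter. Let $Z_i$ be the memory state after block $i$. Given $\theta$, the states form a Markov chain. By the chain rule, the divergence of $(\theta,Z_1,Z_2,\dots)$ is the sum over $i$ of the expected divergence of $Z_i$ given $(\theta,Z_{i-1})$. We show that each term is at most $C\epsilon^2S$.

Let $\mathcal W$ consist of everything in block $i$ except the vector $\zeta=(\zeta_t)$ of its light samples. Given $(\theta,Z_{i-1})$, the law of $\mathcal W$ is the same under both hypotheses. So conditioning on $\mathcal W$ as well can only increase the term. After this conditioning, $Z_i$ is a function of $\zeta$, and the function depends only on $(Z_{i-1},\mathcal W)$. Under $\beta=0$, the vector $\zeta$ is uniform. By~\eqref{eq:zeta}, its likelihood ratio is
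\[
\Lambda=\prod_t\Big(1+\tfrac43\epsilon\,c_t\zeta_t\Big),\qquad c_t=\theta_{j_t}-\xi_t/2,\qquad \big|\tfrac43\epsilon c_t\big|\le2\epsilon .
\]
The conditional divergence is at most $\chi^2=\E_\zeta\big(\E_\zeta[\Lambda-1\mid Z_i]\big)^2$, where $\E_\zeta$ refers to uniform $\zeta$. Expand $\Lambda-1$ in monomials of $\zeta$ and split it into three parts. Then $\chi^2$ is at most three times the sum of their contributions.

\emph{Degree two or more.} These terms have squared norm at most $e^{4\epsilon^2m}-1-4\epsilon^2m\le C\epsilon^4m^2$, because $\epsilon^2m\le1$.

\emph{Linear terms whose label is repeated in the block.} There are at most $m^2/p$ such samples in expectation. Their expected contribution is at most $4\epsilon^4m^2$.

\emph{Linear terms whose label occurs once.} Restrict $c=(c_t)$ and $\zeta$ to these samples. Their contribution is $\frac{16}9\epsilon^2c^\top\Sigma c$, where
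\[
\Sigma=\E_\zeta\,\bar\zeta\bar\zeta^\top,\qquad \bar\zeta=\E_\zeta[\zeta\mid Z_i].
\]
Jensen's inequality gives $\Sigma\preceq I$. By Pinsker's inequality and independence of the $\zeta_t$,
\[
\tr\Sigma\le2\sum_tI(\zeta_t;Z_i)\le2I(\zeta;Z_i)\le2S,
\]
with mutual information measured in nats. For fixed $\mathcal W$, the matrix $\Sigma$ is one of at most $2^S$ matrices $\Sigma_z$, indexed by the previous state $z$. None of them depends on $\theta$.

Given $\mathcal W$ alone, the coordinates of $\theta$ are independent, and a label seen once has $\E[\theta_{j_t}\mid\mathcal W]=\xi_t/2$. So the $c_t$ are independent and centered, and each lies in an interval of length $2$. With $g$ a standard Gaussian vector, Hoeffding's lemma gives
\[
\E\big[e^{c^\top\Sigma_zc/4}\mid\mathcal W\big]=\E\big[e^{c^\top\Sigma_z^{1/2}g/\sqrt2}\mid\mathcal W\big]\le\E_g\,e^{g^\top\Sigma_zg/4}=\det(I-\Sigma_z/2)^{-1/2}\le e^{\tr\Sigma_z/2}\le e^S .
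\]
Therefore $\E\max_zc^\top\Sigma_zc\le4\ln(2^Se^S)\le8S$. This bounds $\E\,c^\top\Sigma c$ however $Z_{i-1}$ depends on $\theta$.

Since $\epsilon^4m^2\le4\epsilon^2S$, each block contributes at most $C\epsilon^2S$. Now~\eqref{eq:kl} gives
\[
\tfrac29\le C\,(n/m+1)\,\epsilon^2S\le C\big(n\epsilon^3\sqrt S+\epsilon^2S\big).
\]
So either $n^2S\ge c\,\epsilon^{-6}$ or $S\ge c\,\epsilon^{-2}$. In the second case, part (a) gives the same conclusion. \qed

\end{document}
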